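\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}

\newcommand{\Fwd}{\mathrm{Fwd}}
\newcommand{\Back}{\mathrm{Back}}

\title{Crash-Tolerant Queues Faster than Consensus\\ in Fail-Stop Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The standard way to make a shared queue survive $t$ crashes is to agree on the order of its operations, at a worst-case cost of $\Omega(t)$ message delays. We show that a queue need not pay this cost. We work in an asynchronous message-passing system of $n$ processes that are notified of crashes, where an unknown $d$ bounds the delay of messages and notices. If every message sent is delivered, we give a deterministic, linearizable FIFO queue that tolerates $n-1$ crashes and completes each operation within time $22d$. This is within a constant factor of the best possible time without failures. If a crash can also destroy the crashed process's messages in transit, the time is $O(d\log\log n)$, and it is $O(d)$ when $t\le n/\log^{\epsilon}n$ for a fixed $\epsilon>0$. The same bounds hold for stacks and priority queues. With such losses and $n-1$ crashes, we also show that constant time is impossible, even for a $k$-Out-of-Order queue with any fixed $k$.

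\textbf{Keywords:} Distributed Data Structures, Fault Tolerance, Linearizability, Time Complexity
\end{abstract}

\section{Introduction}

A shared queue lets distant machines hand work to one another without their users having to reason about messages. Those users want each operation to return quickly, and they want the queue to keep working when machines fail. Replication addresses the second wish but seems to conflict with the first. A process that crashes partway through announcing an operation leaves the replicas in different states, and further crashes can frustrate each attempt to reconcile them.

Baldwin, Hausman, Bakr, and Talmage \cite{BHBT25} give a fully replicated FIFO queue for failure-free asynchronous systems. Its operations take time $2d$, where $d$ is the largest message delay, and they show that relaxing the order of the queue lowers the amortized cost. They end by asking what tolerating failures adds to these costs, and how much of the addition relaxation can remove.

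With no information about failures, a deterministic FIFO queue cannot tolerate even one crash \cite{FLP85,Herlihy91}. We therefore study the question in the \emph{fail-stop} model \cite{SS83}, in which processes still have no clocks but are eventually told of each crash. There the usual solution is state machine replication \cite{Schneider90}. It orders operations by consensus, and consensus with $t\le n-2$ crashes needs $t+1$ rounds \cite{FL82}. We know of no earlier FIFO queue for this model, or for synchronous rounds, whose worst-case time is $o(t)$.

Our main result is that the dependence on $t$ can be removed. We give one deterministic, linearizable algorithm for FIFO queues, stacks, and priority queues, none of them relaxed. Its worst-case time depends on what happens to messages whose sender crashes.
\begin{itemize}
\item If channels are \emph{lossless}, so that every message sent arrives, as in \cite{BHBT25}, then every operation takes at most $22d$, with up to $n-1$ crashes. A $Dequeue$ needs $\Omega(d)$ time even without failures \cite{WTLW18}, so crash tolerance costs only a constant factor.
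\item If channels are \emph{lossy}, so that a crash may destroy the sender's messages in transit, then every operation takes $O(d\log\log n)$, with up to $n-1$ crashes. For fixed $\epsilon>0$ and $t\le n/\log^\epsilon n$, it takes $O(d)$. These bounds also hold, counted in rounds, in the classical synchronous crash model.
\end{itemize}
Two lower bounds accompany the algorithm. Consensus takes time $(t+1)d$ for $t\le n-2$ even on lossless channels, so adding a $Peek$ operation raises the cost of a queue from $\Theta(d)$ to $\Omega(td)$. On lossy channels with $n-1$ crashes, a $Dequeue$ takes $\Omega(d\log\log^* n)$, and no fixed amount of out-of-order relaxation avoids this.

The algorithm never waits for the replicas to agree. It relies on the fact that linearizability lets a $Dequeue$ whose process crashed take effect without anyone learning its result. The survivors may therefore skip an element, provided that some crashed $Dequeue$ can be held responsible for it. Each crashed $Dequeue$ accounts for only one element, and other crashes account for none, however much confusion they cause. The core of the paper is a protocol that keeps the number of skipped elements within this exact budget (Lemma~\ref{lem:count}).

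\subsection{Related Work}

Wang et al.\ \cite{WTLW18} give time bounds for linearizable data types in failure-free, partially synchronous systems. Talmage and Welch \cite{TW14} do the same for the relaxed queues of Henzinger et al.\ \cite{HKPSS13}, and \cite{BHBT25} carries both algorithms over to failure-free asynchronous systems.

The closest work on crashes is by Chaudhuri, Herlihy, and Tuttle \cite{CHT99}, who showed that an object can be faster than consensus in synchronous rounds. Their increment register takes $O(\log c)$ rounds with $c$ concurrent operations, and they prove a matching lower bound for algorithms that only compare identifiers. Our algorithm uses identifiers as addresses, so that bound does not apply to it. Okun \cite{Okun10} solves renaming through approximate agreement \cite{DLPSW86,Fekete90}, and Alistarh et al.\ \cite{ADRS14} give randomized renaming in $O(\log\log n)$ rounds. These algorithms hand out integers, which all processes know in advance. A queue must hand out elements whose very presence is in dispute.

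We borrow the use of approximate agreement from Okun, and the idea of routing tokens through a sorting network from the shared-memory renaming networks of Alistarh et al.\ \cite{AACGZ11}. Those networks synchronize at every comparator, whereas our processes evaluate the whole network locally. Our protocol for lossless channels uses a later message as evidence that an earlier broadcast was completed, an idea that Cao et al.\ \cite{CRWW06} use for consensus.

In shared memory, Dhulipala, Kripner, and \v{Z}u\v{z}i\'{c} \cite{DKZ26} recently built a wait-free FIFO queue from registers and test-and-set bits. They too match dequeuers to elements without first agreeing on an order, and they pad the queue with dummy elements. Their operations take $O(n)$ steps, which is optimal for those primitives, so simulating them step by step does not improve on consensus here.

\section{Model and Definitions}

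\subsection{Fail-Stop System Model}

There are $n\ge2$ processes, numbered $0,\dots,n-1$. Each is a deterministic state machine without a clock, and each serves a user who has at most one operation pending. Every process has a FIFO channel to every process, itself included. Messages between processes that do not crash arrive exactly once, after a finite delay.

Up to $t\le n-1$ processes may crash. A crash can occur at any point, including between two sends of one broadcast. After $j$ crashes, and only then, each surviving process receives a \emph{notice} of the crash, which is the last thing it receives from $j$. On \emph{lossless} channels, the notice follows all the messages that $j$ sent to that process. On \emph{lossy} channels, it follows an arbitrary prefix of them, and the rest are lost.

As in \cite{BHBT25}, we charge time for message delays and none for local steps. A run has \emph{delay bound} $d$ if each notice reaches its receiver within time $d$ of the crash, and each message, within time $d$ of being sent, either reaches its receiver or is lost in its sender's crash. Nothing is required once the receiver has crashed. Delays may be zero, and processes do not know $d$. We use $d$ only to measure time, and correctness does not depend on its existence.

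\subsection{Data Type Definitions}

We regard the arguments of different $Enqueue$ instances as different \emph{elements}. In a sequence of operation instances, an element is \emph{unmatched} if it has been enqueued and no $Dequeue$ has returned it.

\begin{definition}
A \emph{FIFO queue} has the operations $Enqueue(e)$, which is always legal, and $Dequeue$, which returns the oldest unmatched element, or $\bot$ if there is none. In a \emph{stack}, $Dequeue$ returns the newest unmatched element instead. In a \emph{priority queue}, it returns the oldest among those with the smallest key.
\end{definition}

\begin{definition}[\cite{BHBT25}]
In a \emph{$k$-Out-of-Order queue}, $Dequeue$ returns any of the $k$ oldest unmatched elements. It may return $\bot$ if fewer than $k$ elements are unmatched.
\end{definition}

A run is \emph{linearizable} \cite{HW90} if its completed instances, together with some of its pending instances supplied with responses, form a legal sequence in which $op_1$ precedes $op_2$ whenever $op_1$ returns before $op_2$ is invoked. An implementation must make every run linearizable and must answer every invocation at a process that does not crash.

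\subsection{Rounds}

Our algorithms proceed in rounds. A process \emph{starts} a round by sending a message, possibly empty, to all processes. Messages for later rounds are buffered. On lossless channels, a process \emph{finishes} the round once it has, from every $j$, either $j$'s message or $j$'s notice. On lossy channels, each message is acknowledged immediately on arrival, and a process waits until it has, from every $j$, either both the message and the acknowledgment, or the notice. It \emph{hears} $j$ if it has $j$'s message when it finishes.

Let $L_r$ be the set of processes that finish round $r$, with $L_0$ the set of all processes. Let $\Delta=d$ for lossless channels and $\Delta=3d$ for lossy channels.

\begin{lemma}\label{lem:rounds}
\begin{enumerate}
\item[(a)] In round $r$, each member of $L_r$ hears all of $L_r$, and hears only members of $L_{r-1}$.
\item[(b)] When any process finishes round $r$, every process has started round $r$ or crashed.
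\item[(c)] Once every process has started round $r$ or crashed, every process finishes it or crashes. With delay bound $d$, this takes at most $\Delta$ more time.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (b) and the second half of (a) follow from the definitions. Suppose that $i$ finishes without hearing $j$. Then $i$ received $j$'s notice and never receives $j$'s message. On lossless channels $j$ never sent that message, so $j\notin L_r$. On lossy channels $j$ gets no acknowledgment from $i$. It gets no notice from $i$ either, since it crashed while $i$ was still running. Again $j\notin L_r$.

For (c), on lossless channels each message or notice is already on its way. On lossy channels, either $j$ survives for another $2d$, in which case its message and acknowledgment arrive, or its notice arrives within $3d$. Without a delay bound, each of these waits is still finite.
\end{proof}

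The classical synchronous crash model satisfies (a) and (b) by definition. Our upper bounds for lossy channels therefore hold there as well.

\section{Matching without Agreement}\label{sec:match}

\subsection{Description}

The queue uses a subroutine $\textsc{Match}$. Each process $i$ supplies sets $A_i$ and $B_i$ with $|A_i|\le|B_i|$, drawn from a commonly known universe $U=\{1,\dots,N\}$. It obtains a partial map $\mu_i$. Different processes may supply different sets and obtain different maps, but no two of the maps will send different sources to the same target.

\paragraph*{Sorting Networks}
A comparator on wires $u<v$ puts the larger of its two input values on $u$ and the smaller on $v$. Ajtai, Koml\'os, and Szemer\'edi \cite{AKS83} construct a network of $D=O(\log N)$ layers of disjoint comparators that sorts any $N$ real numbers into non-increasing order. Fix such a network and let $\delta=1/(D+1)$.

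A vector $x\in[0,1]^N$, fed into the network, gives a value to every wire between every two layers. We use these values to steer a token through the network, forward or backward, one layer per step, by the following rule.
\begin{quote}
If in its $s$th step the token meets a comparator on wires $u<v$, it switches wires exactly when the comparator's \emph{input} value on wire $u$ is less than $1-s\delta$.
\end{quote}
If $x(a)=1$, let $\Fwd_x(a)$ be the output wire reached from input wire $a$. If at least $h$ entries of $x$ equal $1$, let $\Back_x(h)$ be the input wire reached from output wire $h$. In both cases the token starts on a value of $1$.

\paragraph*{Approximate Agreement}
The subroutine $\textsc{Blend}$ takes a $0/1$ vector from each process that starts it and returns a vector with entries in $[0,1]$ to each process that finishes it. It has two properties.
\begin{enumerate}
\item[(B1)] If all inputs have the same value in some coordinate, so do all outputs, and it is that value.
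\item[(B2)] Any two outputs differ by at most $\delta$ in every coordinate.
\end{enumerate}

\subsection{Pseudocode}

Algorithm~\ref{alg:match} gives the code. Lemma~\ref{lem:blend} supplies the implementations of $\textsc{Blend}$.

\begin{algorithm}[ht]
\caption{Code for each process to match $A$ into $B$}\label{alg:match}
\begin{algorithmic}[1]
\Function{Match}{$A,B$}
\State \textbf{round:} send $(A,B)$
\State $\bar A=$ intersection of the sets $A_j$ heard; \ $\bar B=$ union of the sets $B_j$ heard
\State $(x,y)=\textsc{Blend}(\mathbf 1_{\bar A},\mathbf 1_{\bar B})$ \Comment{One call on the two indicator vectors}
\State \Return the map $a\mapsto\Back_y(\Fwd_x(a))$ on $\{a: x(a)=1\}$
\EndFunction
\end{algorithmic}
\end{algorithm}

\subsection{Correctness}

\begin{lemma}\label{lem:route}
Let $x,x'\in[0,1]^N$ differ by at most $\delta$ in every coordinate. The following hold whenever the terms are defined.
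\begin{enumerate}
\item[(a)] $\Fwd_x(a)$ is at most the number of positive entries of $x$, and $x(\Back_x(h))>0$.
\item[(b)] If $a\ne a'$ then $\Fwd_x(a)\ne\Fwd_{x'}(a')$. If $h\ne h'$ then $\Back_x(h)\ne\Back_{x'}(h')$.
\end{enumerate}
\end{lemma}

\begin{proof}
We show by induction that after $s$ steps a token sits on a value of at least $1-s\delta$, computed from its own vector. A step that meets no comparator preserves the value. Otherwise, let the comparator's inputs on wires $u<v$ be $\alpha$ and $\beta$.
\begin{itemize}
\item A forward token on $u$ has $\alpha\ge1-(s-1)\delta$. It stays and reaches $\max(\alpha,\beta)$.
\item A forward token on $v$ has $\beta\ge1-(s-1)\delta$. It either switches and reaches $\max(\alpha,\beta)$, or stays and reaches $\min(\alpha,\beta)$ with $\alpha\ge1-s\delta$.
\item A backward token on $v$ has $\min(\alpha,\beta)\ge1-(s-1)\delta$. It stays and reaches $\beta$.
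\item A backward token on $u$ has $\max(\alpha,\beta)\ge1-(s-1)\delta$. It either stays and reaches $\alpha\ge1-s\delta$, or switches and reaches $\beta$, which must then be the maximum.
\end{itemize}
This completes the induction. Since $1-D\delta>0$, every token ends on a positive value. The output is sorted, so (a) follows.

For (b), note that taking maxima and minima never increases the largest difference between two vectors. The values computed from $x$ and $x'$ thus differ by at most $\delta$ throughout the network. Two tokens moving in the same direction could first merge only by meeting one comparator on its two wires, in some step $s$. One of them is then in the first or third case above, so its vector gives $\alpha\ge1-(s-1)\delta$. Both vectors therefore give $\alpha\ge1-s\delta$, and neither token switches.
\end{proof}

\begin{lemma}\label{lem:match}
Suppose that $|A_j|\le|B_j|$ for every process $j$ that starts $\textsc{Match}$. The maps returned are well defined. With $j$ ranging over the processes that start, they satisfy:
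\begin{enumerate}
\item[(M1)] The domain of $\mu_i$ contains $\bigcap_j A_j$ and is contained in $\bigcup_j A_j$.
\item[(M2)] The values of $\mu_i$ lie in $\bigcup_j B_j$.
\item[(M3)] If $\mu_i(a)=\mu_{i'}(a')$, then $a=a'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a process $c$ that finishes. Every process that starts $\textsc{Blend}$ has heard $c$, so it has $\bigcap_jA_j\subseteq\bar A\subseteq A_c$ and $B_c\subseteq\bar B\subseteq\bigcup_jB_j$. By (B1), every output $x$ equals $1$ on $\bigcap_jA_j$ and $0$ outside $A_c$, which gives (M1). Likewise, every output $y$ equals $1$ on $B_c$ and $0$ outside $\bigcup_jB_j$. Lemma~\ref{lem:route}(a) gives $\Fwd_x(a)\le|A_c|\le|B_c|$. Hence $\Back_y(\Fwd_x(a))$ is defined, and by the same lemma it lies in $\bigcup_jB_j$. Property (M3) follows from (B2) and the two halves of Lemma~\ref{lem:route}(b).
\end{proof}

\subsection{Complexity}

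$\textsc{Match}$ takes $1+b$ rounds, where $b$ is the number of rounds of $\textsc{Blend}$. Parts (b) and (c) below use standard averaging rules \cite{DLPSW86,Fekete90}.

\begin{lemma}\label{lem:blend}
$\textsc{Blend}$ can be implemented with
\begin{enumerate}
\item[(a)] $b=1$, on lossless channels;
\item[(b)] $b=\lceil\log_2(D+1)\rceil$, on either kind of channel;
\item[(c)] any $b\ge1$ with $(\lambda/b)^b\le\delta$, where $\lambda=\ln\frac{n}{n-t}$, on either kind of channel.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each process $j$ broadcasts its input $v_j$ a total of $D+1$ times without waiting, completing each broadcast before it begins the next. Process $i$ finishes the round when it has, from every $j$, all $D+1$ copies or a notice. Lemma~\ref{lem:rounds} holds for this round with the same proof. If $i$ received $c_{ij}$ copies from $j$, it returns the coordinatewise maximum of the vectors $\delta c_{ij}v_j$, where a term with $c_{ij}=0$ is zero.

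Since $c_{ii}=D+1$, property (B1) holds. A process that finishes has received every copy sent to it. Wherever $j$ crashed, the numbers of copies that it sent to two processes differ by at most one. This gives (B2).

For the other two parts, fix a coordinate. Let the values held by $L_{r-1}$ before round $r$ span the interval $[lo,hi]$. Both rules keep values in this interval, so (B1) holds.

(b) Each process adopts the midpoint of the smallest and largest values it hears. Let $v$ be the old value of some member of $L_r$. All of $L_r$ hear $v$, so the new values lie in $[(lo+v)/2,(v+hi)/2]$. The length of the interval at least halves in each round.

(c) Each process adopts the mean of the values it hears. Each such mean gives weight at least $1/|L_{r-1}|$ to every member of $L_r$. The length of the interval is therefore multiplied by at most
\[
1-\frac{|L_r|}{|L_{r-1}|}\le\ln\frac{|L_{r-1}|}{|L_r|}.
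\]
If anyone finishes the last round, then by Lemma~\ref{lem:rounds} at least $n-t$ processes do. The $b$ factors then sum to at most $\lambda$, so their product is at most $(\lambda/b)^b$.
\end{proof}

\section{Crash-Tolerant Queue Algorithm}

\subsection{Description}

The algorithm runs in \emph{epochs}, each a fixed number of rounds. A process that is between epochs starts the next one as soon as it has a waiting invocation or a message of that epoch. An instance \emph{belongs} to the first epoch that its process starts after the invocation. The \emph{dequeuers} of an epoch are the processes whose $Dequeue$ belongs to it.

\paragraph*{Local Replicas}
An element enqueued by process $j$ in epoch $s$ has the \emph{label} $(s,j)$. We fix a total order $\prec$ on elements. For a FIFO queue it is the lexicographic order of labels, and for a stack it is the reverse. For a priority queue it is the order of keys, with ties broken by label. We also use $n$ \emph{dummies}, which follow all real elements under $\prec$ and stand for the response $\bot$. The words ``first'' and ``largest'' refer to $\prec$, and $\max\emptyset$ precedes everything.

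Process $i$ keeps a set $Q_i$ of real elements, initially empty. We write $Q_i^+$ for $Q_i$ together with the dummies.

\paragraph*{Duties and Picks}
One call to $\textsc{Match}$ gives the dequeuers distinct elements from the fronts of the replicas. We call these their \emph{picks}. Returning the picks would be incorrect. Some picks could come from crashed enqueuers, displacing older elements whose $Enqueue$ has completed, even though no dequeuer crashed.

We therefore also match in the opposite direction, making each element that must not be overlooked the \emph{duty} of a different dequeuer. The dequeuers announce their duties in one round and their picks in the next. A last call to $\textsc{Match}$ distributes the first elements announced. The order of the two announcements is essential. A dequeuer that crashes while announcing its duty never announces a pick, and one that crashes while announcing its pick has already told everyone its duty. Each crashed dequeuer thus leaves at most one element in doubt.

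\paragraph*{The Universe}
$\textsc{Match}$ needs a common universe, whose size should not grow with the length of the run. Group the epochs into \emph{eras} of $n$ epochs. At the start of an era, process $i$ sets $Z_i$ to the labels of the first $2n^2$ elements of $Q_i$, or of all of them if there are fewer. In the first round of each epoch it also sends $Z_i$, and replaces $Z_i$ by the union of the sets it hears.

The universe $U$ for an era consists of the final $Z_i$ of the previous era (empty in the first era), all labels $(s,j)$ with $s$ in this era or the previous one, the dummies, and the process numbers. It is listed in a canonical order, and $|U|\le 6n^3$, so $D=O(\log n)$. We pad $U$ to exactly $6n^3$ entries. In $\textsc{Match}$, an element travels with its label whenever that label is sent in a set or with a positive weight. A process therefore knows every element in the maps it obtains.

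\subsection{Pseudocode}

Algorithm~\ref{alg:queue} gives the code for one epoch, omitting the upkeep of $Z_i$. Every process takes part in every round.

\begin{algorithm}[ht]
\caption{Code for process $i$ in one epoch}\label{alg:queue}
\begin{algorithmic}[1]
\State \textbf{request round:} send the waiting invocation, if any
\State add the element of each $Enqueue$ heard to $Q_i$
\State $A_i=$ the dequeuers heard; \ $B_i=$ the first $|A_i|$ elements of $Q_i^+$ \label{line:front}
\State \textbf{front round:} send $(A_i,B_i)$
\State $(A_i^-,B_i^-)=$ a pair $(A_j,B_j)$ heard with the smallest $\max B_j$
\State $(A_i^+,B_i^+)=$ a pair $(A_j,B_j)$ heard with the largest $\max B_j$
\State in parallel, $\mu_i=\textsc{Match}(A_i^-,B_i^-)$ and $\sigma_i=\textsc{Match}(B_i^+,A_i^+)$
\State \textbf{assignment round:} send $\sigma_i$
\State \textbf{duty round:} if some map heard has $\sigma_j(e)=i$, send the duty $e$
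\State \textbf{pick round:} if $i$ is a dequeuer, send the pick $\mu_i(i)$
\State $C_i=$ the senders of the picks heard
\State $E_i=$ the first $|C_i|$ elements of the set of all duties and picks heard \label{line:E}
\State $\nu_i=\textsc{Match}(C_i,E_i)$
\State \textbf{output round:} if $i$ is a dequeuer, send the output $\nu_i(i)$
\State delete from $Q_i$ every element $\preceq$ the largest output heard \label{line:delete}
\State if $i$ requested an $Enqueue$, respond to the user
\State if $i$ is a dequeuer, return $\nu_i(i)$ to the user, or $\bot$ if it is a dummy
\end{algorithmic}
\end{algorithm}

\subsection{Correctness}

Fix a run. We first show that invocations receive responses. We then analyze a single epoch, construct a sequence $\pi$ of instances, and prove that $\pi$ respects real time and is legal. An epoch has $\rho=8+2b$ rounds.

\begin{lemma}\label{lem:response}
Every invocation receives a response unless its process crashes. With delay bound $d$, the response comes within time $2(\rho+1)\Delta$.
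\end{lemma}

\begin{proof}
Suppose that $i$ starts an epoch at time $\tau$ and does not crash before finishing it. By Lemma~\ref{lem:rounds}(b) and (c), by time $\tau+\Delta$ every live process has finished the previous epoch, if there is one. It has also received $i$'s first message, so it has started the new epoch. Applying Lemma~\ref{lem:rounds}(c) another $\rho$ times, $i$ finishes by $\tau+(\rho+1)\Delta$. An invocation waits for at most the epoch in progress and its own epoch. Without a delay bound, the same argument gives a finite wait.
\end{proof}

For one epoch, let $P$ be the set of dequeuers. Let $K$ be the intersection of the sets $Q_i^+$ over all processes that execute line~\ref{line:front}, taken at that line. Let $O$ be the set of outputs $\nu_j(j)$ that dequeuers compute, including dequeuers that later crash, and let $z=\max O$.

Call the epoch \emph{sound} if all its processes use the same universe, and that universe contains every $B_i$. All arguments of $\textsc{Match}$ then lie in the universe, since by (M1) and (M2) every duty and pick comes from some $B_i$.

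\begin{lemma}\label{lem:outputs}
In a sound epoch, the picks are well defined and distinct, and so are the outputs. Every output lies in some $B_i$. If $c$ finishes the front round, then $\max E_i\preceq\max B_c$ for every $i$ that executes line~\ref{line:E}, and $z\preceq\max B_c$.
\end{lemma}

\begin{proof}
A dequeuer $j$ that finishes the request round lies in every $A_i$, and hence in every $A_i^-$. So $\mu_j(j)$ is defined by (M1), and picks are distinct by (M3). Process $i$ therefore hears $|C_i|$ distinct picks. It follows that $|E_i|=|C_i|$, and that $\max E_i$ is at most the largest of those picks.

A dequeuer that finishes the pick round lies in every $C_i$, so its output is defined. By (M2) and (M3), the outputs are distinct and each lies in some $E_i$, and hence in some $B_i$.

Every process that finishes the front round hears $c$, so $\max B_i^-\preceq\max B_c$ for each such $i$. By (M2), every pick is at most $\max B_c$. The same bound follows for every $E_i$, and then for $z$.
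\end{proof}

\begin{lemma}\label{lem:sound}
Every epoch is sound.
\end{lemma}

\begin{proof}
Suppose that some process finishes an era. At most $n-1$ of its rounds have $L_r\ne L_{r-1}$, so one of its $n$ request rounds has $L_r=L_{r-1}$. In that round all processes hear the same set of senders, and their sets $Z_i$ are equal for the rest of the era. Thus the next era has a common universe.

We prove that $U$ contains $B_i$ by induction on epochs. In each earlier epoch, $i$ deleted only elements up to $z$. By Lemma~\ref{lem:outputs} with $c=i$, these all belonged to that epoch's $B_i$, so there were at most $n$ of them.

Dummies, and elements enqueued in this era or the previous one, are in $U$ by definition. Any other $e\in B_i$ was in $Q_i$ at the start of the previous era. Of the elements then ahead of it, at most $(2n-1)n$ have since been deleted and at most $n-1$ remain. So $e$ was among the first $2n^2$ elements of $Q_i$, and its label entered $Z_i$.
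\end{proof}

The next lemma is the main step. It says that the outputs and the commonly held elements they pass over, taken together, do not outnumber the dequeuers.

\begin{lemma}\label{lem:count}
In every epoch, the set $X=O\cup\{e\in K: e\preceq z\}$ has at most $|P|$ elements.
\end{lemma}

\begin{proof}
Assume that $O\ne\emptyset$, since otherwise $X$ is empty. Let $c$ be a process that computes an output.

By (M3), for each process $j$ there is at most one element that any of the maps $\sigma_i$ sends to $j$. Call it $duty(j)$. This defines $duty(j)$ even if $j$ crashes without learning it, and it is the only duty that $j$ can announce.

Consider $e\in K$ with $e\preceq z$. By Lemma~\ref{lem:outputs}, $e\preceq\max B_c$. Every set $B_i^+$ is an initial segment of some $Q_j^+$, and $\max B_i^+\succeq\max B_c$ because $i$ heard $c$. So $e$ lies in every $B_i^+$. By (M1) and (M2), $j=\sigma_c(e)$ is defined and lies in $P$, and $e=duty(j)$. If $j$ finishes the assignment round, it hears $\sigma_c$ and learns $e$. Every output is an announced duty or pick, so each $e\in X$ is of at least one of two kinds:
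\begin{enumerate}
\item[(i)] $e=duty(j)$ for some $j\in P$ that announces $e$ if it finishes the duty round;
\item[(ii)] $e$ is the pick of some $j\in P$ that finished the duty round.
\end{enumerate}

Among the processes that execute line~\ref{line:E}, choose $i$ with the largest $\max E_i$. Every output lies in some $E_j$, so $z\preceq\max E_i$. Take any $e\in X\setminus E_i$. We have $e\preceq\max E_i$, and $E_i$ is an initial segment of the duties and picks that $i$ heard. So $i$ did not hear $e$ as a duty or as a pick.

Charge $e$ to a process $j$ given by (i) or (ii). In case (i), $j$ did not finish the duty round, since otherwise $i$ would have heard $e$. Hence $j$ sent no pick, and $j\notin C_i$. In case (ii), $i$ did not hear the pick of $j$, so again $j\notin C_i$.

A process that finished the duty round can thus be charged only with its pick, and any other process only with its duty. The charging is therefore an injection from $X\setminus E_i$ into $P\setminus C_i$, and
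\[
|X|\le|E_i|+|P\setminus C_i|=|P|.\qedhere
\]
\end{proof}

We now add subscripts to indicate the epoch. Let $R_s\subseteq O_s$ be the set of outputs of dequeuers that finish epoch $s$. Exactly $|P_s|-|R_s|$ of the epoch's dequeuers do not finish it, and their instances never return. By Lemma~\ref{lem:count}, $|X_s\setminus R_s|\le|P_s|-|R_s|$. Fix an injection from $X_s\setminus R_s$ into these unfinished instances. The \emph{proxy} of a real element is the instance assigned to it in the first epoch that assigns it one. No instance is the proxy of two elements.

Call a real element \emph{counted} if its enqueuer finishes the element's epoch, or if it lies in some $R_s$. A counted element $e$ is \emph{due} in the first epoch $s$, no earlier than its own, for which $e\preceq\max R_s$. It may never be due.

\begin{lemma}\label{lem:due}
Every real element of $R_s$ is due in epoch $s$. Every other element due in epoch $s$ has a proxy that belongs to epoch $s$ or earlier.
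\end{lemma}

\begin{proof}
Suppose that $e$ is due in epoch $s'$. Every process that finishes $s'$ hears the output $\max R_{s'}$, so it does not hold $e$ after line~\ref{line:delete}. Elements are inserted only in their own epoch, so $e$ is never output after $s'$. A real element of $R_s$ was in some replica in epoch $s$, so it is due no later than $s$. By what we just showed, it is not due earlier.

Now let $e\notin R_s$ be due in epoch $s$. By the first part, $e$ lies in no $R_{s'}$. Since $e$ is counted, its enqueuer finished its epoch, and every process that finished that epoch's request round inserted $e$. Let $s'\le s$ be the first epoch, no earlier than that of $e$, with $e\preceq z_{s'}$. No process deletes $e$ before epoch $s'$, so $e\in K_{s'}$. Hence $e\in X_{s'}\setminus R_{s'}$, and $e$ has a proxy from epoch $s'$ or earlier.
\end{proof}

\begin{construction}\label{constr}
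Let $\pi$ be the concatenation of one block for each epoch $s$, in order. Block $s$ consists of:
\begin{enumerate}
\item the $Enqueue$ instances of the counted elements of epoch $s$, in label order;
\item for each element $e$ due in epoch $s$, in $\prec$ order, a $Dequeue$ returning $e$: the instance of epoch $s$ with output $e$ if $e\in R_s$, and the proxy of $e$ otherwise;
\item the $Dequeue$ instances that finish epoch $s$ with a dummy output, each returning $\bot$.
\end{enumerate}
\end{construction}

By Lemmas~\ref{lem:outputs} and~\ref{lem:due}, $\pi$ is well defined and contains no instance twice. Every completed instance appears in the block of its own epoch, with its actual response. No instance appears in a block earlier than its own epoch.

\begin{lemma}\label{lem:realtime}
$\pi$ respects the real-time order of non-overlapping instances.
\end{lemma}

\begin{proof}
Suppose that $op_1$ belongs to epoch $s$ and returns before process $j$ invokes $op_2$. When $op_1$ returned, $j$ had not crashed, so by Lemma~\ref{lem:rounds}(b) it had already started epoch $s$. Thus $op_2$ belongs to a later epoch, and can appear only in a later block.
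\end{proof}

\begin{lemma}\label{lem:legal}
$\pi$ is legal.
\end{lemma}

\begin{proof}
The $Enqueue$ instances appear in label order. For each of the three data types, a $Dequeue$ is therefore legal exactly when it returns the $\prec$-first unmatched element, or $\bot$ if there is none.

After part 1 of block $s$, the unmatched elements are the counted elements of epochs up to $s$ that were not due before $s$. Those due in epoch $s$ are exactly the ones that are at most $\max R_s$. They form an initial segment, which part 2 removes in order. If part 3 is nonempty, then $\max R_s$ is a dummy, so part 2 removed every unmatched element.
\end{proof}

\begin{theorem}\label{thm:correct}
In the fail-stop model with up to $t\le n-1$ crashes, on lossless or lossy channels, Algorithm~\ref{alg:queue} implements a linearizable FIFO queue, stack, or priority queue, according to the choice of $\prec$.
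\end{theorem}

\begin{proof}
Lemma~\ref{lem:response} gives the responses. By Lemmas~\ref{lem:realtime} and~\ref{lem:legal}, Construction~\ref{constr} linearizes every run.
\end{proof}

\subsection{Complexity}

\begin{theorem}\label{thm:time}
Fix $\epsilon>0$. With the appropriate version of $\textsc{Blend}$, in every fail-stop run with delay bound $d$, each operation of Algorithm~\ref{alg:queue} whose process does not crash returns within the following time.
\begin{center}
\begin{tabular}{lll}
Channels & Crashes & Worst-case time\\\hline
lossless & $t\le n-1$ & $22d$\\
lossy & $t\le n-1$ & $O(d\log\log n)$\\
lossy & $t\le(1-\epsilon)n$ & $O(d\log\log n/\log\log\log n)$\\
lossy & $t\le n/\log^\epsilon n$ & $O(d)$
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:response} bounds the time by $(18+4b)\Delta$, and $1/\delta=O(\log n)$. The first two rows follow from Lemma~\ref{lem:blend}(a) and (b). The other two use Lemma~\ref{lem:blend}(c). In the third row $\lambda\le\ln(1/\epsilon)$, so some $b=O(\log\log n/\log\log\log n)$ suffices. In the fourth row $\lambda=O(\log^{-\epsilon}n)$, so $b=\lceil2/\epsilon\rceil$ suffices for large $n$.
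\end{proof}

These bounds hold for every instance, even one during which all $t$ crashes occur. They do not depend on the size of the queue or the length of the run. We have not tried to minimize communication. An epoch, which serves up to $n$ operations, uses $O(\log n)$ messages on each channel, and each message carries a number of labels and elements polynomial in $n$.

\section{Lower Bounds}

Both bounds use \emph{lock-step} runs, in which processes act only at multiples of $d$. The messages sent at time $(r-1)d$ form round $r$ and arrive at time $rd$, unless they are lost. A process handles simultaneous arrivals in order of sender. Its \emph{history} is the sequence of its events so far.

\subsection{Consensus on Lossless Channels}

Lossless channels make approximate agreement fast, so we check that they do not also make consensus fast. The proof is the usual bivalency argument \cite{AT99}, adapted to ordered sends and notices. A similar bound appears in \cite{CRWW06}.

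\begin{theorem}\label{thm:consensus}
For $t\le n-2$, deterministic binary consensus in the fail-stop model takes worst-case time at least $(t+1)d$, even on lossless channels. If a linearizable FIFO queue also has a $Peek$ operation, which returns the oldest unmatched element without removing it, then some operation takes time at least $(t+1)d/2$.
\end{theorem}

\begin{proof}
The \emph{value} of an $r$-round lock-step run is the decision reached when it continues in lock-step with no further crash. Two such runs are \emph{$q$-similar} if every process other than $q$ is either crashed in both, or alive in both with the same history. We show that for each $r\le t$ there are two similar $r$-round runs with different values and at most $r$ crashes each. For $r=0$, change the inputs from all $0$ to all $1$, one at a time.

Suppose that we have a $q$-similar pair for some $r<t$. In each run where $q$ is alive, crash it before it sends anything in round $r+1$, and deliver all outstanding notices at time $(r+1)d$. The survivors cannot distinguish the two results, so their values are equal. Hence in one of the two runs, $q$ is alive and this silent crash changes the value.

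We connect the crash-free round $r+1$ of that run to the silent crash by a chain. First let $q$ send everything and crash at time $(r+1)d$, with its notices arriving at $(r+2)d$. Then move the notices to time $(r+1)d$, one receiver at a time. Finally, let $q$ crash at time $rd$, initially after all its sends, and then one send earlier at each step. Consecutive runs in the chain are similar, and some two of them have different values. This completes the induction.

For $r=t$, some process other than $q$ is alive in both runs of the pair, because $t\le n-2$. It cannot have decided, since its decision would equal both values. It acts next at time $(t+1)d$ or later.

For the second claim, the processes solve consensus by each enqueuing its input and then deciding the result of a $Peek$.
\end{proof}

\subsection{Relaxed Queues on Lossy Channels}

The next proof combines the crash pattern of Chaudhuri, Herlihy, and Tuttle \cite{CHT99} with the color-reduction argument of Linial \cite{Linial92}. It places no restriction on how an algorithm uses identifiers.

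\begin{theorem}\label{thm:lower}
Suppose that a deterministic, linearizable $k$-Out-of-Order queue tolerates $n-2$ crashes in the fail-stop model on lossy channels, and that every $Dequeue$ returns within time $rd$ for an integer $r\ge1$. Then $2\cdot3^r\ge\log^*n-\log^*k$. In particular, $r=\Omega(\log\log^*n)$ for every fixed $k$.
\end{theorem}

\begin{proof}
Let $M=3^r$. We may assume that $M<n$, since otherwise the claim is immediate. Fix a crash-free lock-step prefix in which one process enqueues $1,\dots,n+k$ in order, and let it end at time $0$. Choose any processes $a_0<\dots<a_M$, and let each invoke $Dequeue$ at time $0$.

For $1\le\ell\le r$, put $w_\ell=3^{r-\ell}$ and $s_\ell=w_1+\dots+w_\ell$, with $s_0=0$. Note that $M-2s_\ell=w_\ell$. The survivors of round $\ell$ are the processes $a_j$ with $s_\ell\le j\le M-s_\ell$. Every other live process crashes at time $\ell d$, just before the arrivals.

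Survivor $a_j$ receives the round $\ell$ messages of exactly the processes in its \emph{window} $a_{j-w_\ell},\dots,a_{j+w_\ell}$. This is allowed, because the window contains every survivor, and all its members were alive during the round. We deliver each notice to $a_j$ in the first round in which the crashed process lies outside $a_j$'s window. Its delay is then $0$ or $d$.

By induction on $\ell$, the history of a survivor $a_j$ through round $\ell$ is a function of the tuple $(a_{j-s_\ell},\dots,a_{j+s_\ell})$, and the function depends neither on $j$ nor on the processes chosen. Indeed, the messages it receives are determined by the previous histories of its window, and its new notices are determined by its current and previous windows.

Two processes survive round $r$, with tuples $(a_0,\dots,a_{M-1})$ and $(a_1,\dots,a_M)$. Both have returned. Only $M+1$ instances of $Dequeue$ were invoked, so their results are distinct members of $\{1,\dots,M+k\}$. We obtain a function $g$ on increasing $M$-tuples, with at most $M+k$ values, such that
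\[
g(a_0,\dots,a_{M-1})\ne g(a_1,\dots,a_M)\qquad\text{whenever }a_0<\dots<a_M.
\]
Define $g'(a_1,\dots,a_{M-1})=\{g(a_1,\dots,a_{M-1},a):a>a_{M-1}\}$. The value $g(a_0,\dots,a_{M-1})$ lies in $g'(a_0,\dots,a_{M-2})$ but not in $g'(a_1,\dots,a_{M-1})$. So $g'$ has the same property for $(M-1)$-tuples, with at most $2^{M+k}$ values. After $M-1$ such steps we have an injective function on the $n$ processes. Hence
\[
\log^*n\le M-1+\log^*(M+k)\le2M+\log^*k.\qedhere
\]
\end{proof}

\section{Conclusion}

When crashes are detectable and channels are lossless, a FIFO queue can tolerate $n-1$ crashes at a constant multiple of its failure-free worst-case time, with no relaxation of its specification. The same algorithm gives constant-time stacks and priority queues. When a crash can destroy messages in transit, $O(\log\log n)$ message delays suffice for $n-1$ crashes, and no constant number does, even with a fixed amount of relaxation. In both settings these data types are far cheaper than the consensus normally used to replicate them.

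Two gaps remain. On lossless channels, we do not know whether $22d$ can be lowered to the failure-free $2d$ of \cite{BHBT25}. On lossy channels with $n-1$ crashes, the optimal number of message delays lies between $\Omega(\log\log^*n)$ and $O(\log\log n)$.

\end{document}
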